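\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{wrule}{Weighted Majority Rule}
\renewcommand{\thewrule}{\Alph{wrule}}

\title{A Short Proof of the Distortion Bounds\\ for Voting with Preference Strengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voters and candidates lie in an unknown metric space, and each voter reveals where the ratio of her distances to two candidates falls among thresholds $\tau_1<\dots<\tau_m$. Abramowitz, Anshelevich and Zhu determined the best distortion that a deterministic rule can achieve for two candidates from these reports. We give a short proof of their theorem. A voter whose ratio lies between consecutive thresholds $a$ and $b$ receives weight $\frac{ab-1}{ab+1}$, after which the upper bound takes one triangle inequality per voter. The same calculation gives their bound of $\sqrt2$ for exact ratios, and as in their work the squares of these bounds hold for any number of candidates. We also recover the distortion guarantees of their original rules. Finally, for exact ratios, our weights improve their bounds on \emph{ideal candidate distortion} by a factor of $1+\sqrt2$.
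\end{abstract}

\section{Introduction}
A majority vote counts a nearly indifferent voter as heavily as a devoted one. When costs are distances in a metric space, the winner can therefore cost three times as much as the loser, and no deterministic rule which sees only rankings avoids this \cite{ABEPS}. Abramowitz, Anshelevich and Zhu \cite{AAZ} showed that coarse reports of preference strength reduce the loss. For every set of thresholds on strength, they found the exact distortion achievable with two candidates.

Their proof starts from the desired distortion, computes what each kind of voter saves or spends relative to it, and then shows that the accounts balance for at least one candidate. In this paper we choose the weights first, so that two voters with opposite preferences and the same reported strength obey the same estimate. No accounts then remain to be balanced.

\subsubsection*{Model and Notation}
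Finitely many voters and candidates are points of a metric space with distance $d$. The social cost of a point $P$ is $SC(P)=\sum_i d(i,P)$, summed over the voters. The \emph{distortion} of a rule is the least $\rho\ge1$ such that, on every instance, its winner costs at most $\rho$ times as much as the best candidate.

Between two candidates, a voter prefers the nearer one, with ties broken arbitrarily. Her \emph{preference strength} $\alpha\in[1,\infty]$ is the larger distance divided by the smaller, and is $1$ if they are equal. Fix thresholds $1\le\tau_1<\dots<\tau_m$. For each pair of candidates, a voter reports her preference and her \emph{level}, the largest $l$ with $\tau_l\le\alpha$. If $\alpha<\tau_1$ she abstains and has level $0$. Put $\tau_0=1/\tau_1$, $\tau_{m+1}=\infty$, and
\[
\delta_l=\frac{\tau_l\tau_{l+1}+2\tau_{l+1}-1}{\tau_l\tau_{l+1}+1},\qquad
\delta=\max_{0\le l\le m}\delta_l .
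\]
Fractions involving $\infty$ are read as limits, so $\delta_m=1+2/\tau_m$.

\subsubsection*{Our Contributions}
The main theorem of \cite{AAZ} (Theorems 19 and 25 there) says that \emph{with two candidates and any thresholds, a weighted majority rule has distortion $\delta$, and no deterministic rule has smaller distortion.} We prove this as Theorems \ref{thm:lower} and \ref{thm:upper}. The upper bound is stated in \cite{AAZ} for every rule obeying a certain linear condition, and Theorem \ref{thm:cond} proves it in that form as well. We also prove the remaining bounds in Table \ref{tab}. No outside result is used.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Information & Two candidates (tight) & Any number (upper bound)\\ \hline
Arbitrary thresholds & $\delta$ & $\delta^2$\\ \hline
Exact strengths & $\sqrt2$ & $2$\\ \hline
Preferences and one threshold $\tau$ & $\delta=\max\{\frac{\tau+2}{\tau},\frac{3\tau-1}{\tau+1}\}$ & $\min\{\delta+2,\delta^2\}$\\ \hline
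\end{tabular}
\caption{The deterministic distortion bounds of \cite{AAZ} which are reproved here.}
\label{tab}
\end{table}

The simplification is in the upper bound. The original argument locates $\delta$ among the thresholds and treats four groups of voters in four lemmas. A fifth lemma shows that some candidate may be elected, and the resulting weights are given by two formulas, both depending on $\delta$. Exact strengths receive a separate proof. Our weights are given by one formula which does not involve $\delta$, and the whole argument is Lemma \ref{lem:main} followed by a substitution. It applies unchanged to exact strengths.

\paragraph{Ideal Candidate Distortion}
Lemma \ref{lem:main} also compares the winner with points that are not candidates. For exact strengths, our rule satisfies $SC(P)\le SC(Q)+SC(Z)$ for every point $Z$ whenever $P$ beats $Q$. The corresponding inequality in \cite{AAZ}, for a different rule, has coefficient $1+\sqrt2$ on $SC(Z)$.

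\section{Related Work and Discussion}
Distortion is due to Procaccia and Rosenschein \cite{PR}, and its metric version to Anshelevich et al.\ \cite{ABEPS}. With full rankings the optimal deterministic distortion is now known to be $3$ \cite{GHS,KK}. This beats the last entry of Table \ref{tab}, which remains of interest because its rule needs only pairwise tallies.

The closest work is \cite{AAZ}, whose arXiv numbering we follow. We take from it the lower bound instance, the passage to many candidates through the uncovered set, and the idea of measuring every voter's contribution in multiples of one common distance. Lemma \ref{lem:main} is a signed form of that idea. It can also be read as a dual certificate, in the spirit of Kempe \cite{Kempe}. Up to scaling, Rules 2 and 3 of \cite{AAZ} are special cases of our weights, although each is analyzed there by cases on the threshold. What we add is the general formula and the observation that it makes the cases unnecessary.

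Our weights for exact strengths also have a precedent. Goyal and Sarmasarkar \cite{GS} study voters who choose at random, for instance with probability inversely proportional to squared distance. The expected signed vote of such a voter is exactly our signed weight. Using a fractional program and its optimality conditions, they bound the distortion of Copeland by $2$ in large elections of this kind.

Other ballots which carry strength information include threshold approvals \cite{AFJV}, whose analysis on the line invokes the two-candidate bound of \cite{AAZ}, and rankings with marked gaps \cite{AALS}. We know of no earlier proof for general thresholds besides the original one.

\section{Preliminaries and Lower Bounds}
When comparing $P$ with $Q$, write $p_i=d(i,P)$ and $q_i=d(i,Q)$. For $l\ge1$, let $A_l$ and $B_l$ be the voters of level $l$ who prefer $P$ and $Q$ respectively. Let $A_0$ be the abstainers and let $B_0$ be empty. Then for $0\le l\le m$,
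\begin{equation}\label{eq:ballot}
\tau_l\,p_i\le q_i\quad(i\in A_l),\qquad\qquad p_i/\tau_{l+1}\le q_i\quad(i\in B_l).
\end{equation}
Our upper bounds use only these weak inequalities, so a voter exactly at a threshold may be placed on either side of it. A \emph{weighted majority rule} assigns a weight to each level and selects the candidate whose supporters weigh more, with ties broken arbitrarily.

\subsection{Lower Bounds on Distortion}
The instance from Lemma 5 of \cite{AAZ} covers every level at once.

\begin{theorem}\label{thm:lower}
With two candidates, every deterministic rule has distortion at least $\delta$ given the threshold reports, and at least $\sqrt2$ given exact strengths.
\end{theorem}

\begin{proof}
Fix $l$. We may assume $\tau_{l+1}>1$, since otherwise $\delta_l=1$. Take two voters of level $l$, the first preferring $P$ and the second $Q$ (if $l=0$, both just abstain). Exchanging the names of both candidates and both voters if necessary, suppose the rule selects $P$.

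Choose $a,b\in(\tau_l,\tau_{l+1})$ with $b>1$. On the real line, put $P$ at $0$, $Q$ at $1$, and the voters at $\frac1{a+1}$ and $\frac b{b-1}$. Then $q_1/p_1=a$ and $p_2/q_2=b$, which agrees with the reports, and
\[
\frac{SC(P)}{SC(Q)}=\frac{\frac1{a+1}+\frac b{b-1}}{\frac a{a+1}+\frac1{b-1}}=\frac{ab+2b-1}{ab+1}.
\]
This tends to $\delta_l$ as $a\to\tau_l$ and $b\to\tau_{l+1}$. For exact strengths, let both voters report $a=b=1+\sqrt2$. The ratio is then $\sqrt2$.
\end{proof}

\section{Distortion with General Thresholds}

\subsection{Distortion with Two Candidates}

\begin{wrule}\label{rule:A}
A voter of level $l$ has weight $\displaystyle w_l=\frac{\tau_l\tau_{l+1}-1}{\tau_l\tau_{l+1}+1}$.
\end{wrule}

These weights increase from $w_0=0$ to $w_m=1$. The metric enters the analysis only through the following lemma.

\begin{lemma}\label{lem:main}
If real numbers $s_i$ satisfy $\sum_i s_i\ge0$, then for every point $Z$,
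\[
SC(P)\le\sum_i\big((1+s_i)\,p_i+|s_i|\,d(i,Z)\big).
\]
\end{lemma}

\begin{proof}
The triangle inequality $|d(P,Z)-p_i|\le d(i,Z)$ gives $s_i\,d(P,Z)\le s_ip_i+|s_i|\,d(i,Z)$. Add $p_i$ to both sides and sum over $i$.
\end{proof}

\begin{theorem}\label{thm:upper}
With two candidates and any thresholds, Rule \ref{rule:A} has distortion at most $\delta$.
\end{theorem}

\noindent\emph{Main idea:} With $Z=Q$ and weight $w$, the lemma charges a voter in $A_l$ at most $\big(w+\frac{1+w}{\tau_l}\big)q_i$, and a voter in $B_l$ at most $\big(w+(1-w)\tau_{l+1}\big)q_i$. Equating the two factors gives $w=w_l$.

\begin{proof}
Let $c_l=\frac{2\tau_{l+1}}{\tau_l\tau_{l+1}+1}$, so that
\begin{equation}\label{eq:id}
1+w_l=c_l\tau_l,\qquad 1-w_l=c_l/\tau_{l+1},\qquad c_l+w_l=\delta_l .
\end{equation}
Suppose $P$ wins. Put $s_i=w_l$ on $A_l$ and $s_i=-w_l$ on $B_l$, so that $\sum_i s_i\ge0$. Multiplying \eqref{eq:ballot} by $c_l$ shows that $(1+s_i)p_i\le c_lq_i$ for every voter of level $l$. Lemma \ref{lem:main} with $Z=Q$ now gives
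\[
SC(P)\le\sum_{l=0}^m\ \sum_{i\in A_l\cup B_l}(c_l+w_l)\,q_i\le\delta\,SC(Q).\qedhere
\]
\end{proof}

This completes the proof that the optimal distortion for two candidates is $\delta$. The case $m=1$, in which weak preferences go unreported, gives the value $\max\{\tau_1,\frac{\tau_1+2}{\tau_1}\}$ of \cite[Theorem 15]{AAZ}.

\subsection{Exact Preference Strengths}
When strengths are known exactly, we treat each strength $\alpha$ as a level with both endpoints equal to $\alpha$. Rule \ref{rule:A} then uses the weight $\frac{\alpha^2-1}{\alpha^2+1}$.

\begin{theorem}\label{thm:exact}
With two candidates and exact strengths, Rule \ref{rule:A} has distortion at most $\sqrt2$.
\end{theorem}

\begin{proof}
The previous proof applies with $w=\frac{\alpha^2-1}{\alpha^2+1}$ and $c=\frac{2\alpha}{\alpha^2+1}$. (For $\alpha=\infty$, the inequality $(1+s_i)p_i\le cq_i$ holds because $p_i=0$ or $s_i=-1$.) Since $c^2+w^2=1$, we have $c+w\le\sqrt2$.
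\end{proof}

\subsection{Multiple Candidates}
Run a two-candidate rule on every pair to obtain a tournament. Its \emph{uncovered set} consists of the candidates who reach every other candidate by at most two wins. Any candidate $P$ with the most wins is in this set: a candidate not so reached would beat $P$ and everyone $P$ beats, and so would have more wins.

\begin{corollary}\label{cor:multi}
With any number of candidates, selecting from the uncovered set of Rule \ref{rule:A} has distortion at most $\delta^2$ given the threshold reports, and at most $2$ given exact strengths.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:upper} or \ref{thm:exact} to each of the at most two wins leading to the best candidate.
\end{proof}

\subsection{Other Optimal Rules}
Theorem 19 of \cite{AAZ} covers every two-candidate rule obeying the following condition.

\begin{condition}\label{cond}
The winner, named $P$, satisfies
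\begin{equation}\label{eq:cond}
\sum_{l}\frac{\delta\tau_l-1}{\tau_l+1}|A_l|
+\sum_{l:\,\tau_{l+1}\le\delta}\frac{\delta-\tau_{l+1}}{\tau_{l+1}+1}|B_l|
-\sum_{l:\,\tau_{l+1}>\delta}\frac{\tau_{l+1}-\delta}{\tau_{l+1}-1}|B_l|\ \ge\ 0,
\end{equation}
where $l$ ranges over $1,\dots,m$.
\end{condition}

This is the hypothesis of Lemma \ref{lem:main} with each $s_i$ taken as large as the target $\delta$ allows. To see this, let $g(r)$ be the largest $s\ge-1$ with $(1+s)r+|s|\le\delta$, and put $g(\infty)=-1$. Solving for $s$,
\[
g(r)=\frac{\delta-r}{r+1}\quad(0\le r\le\delta),\qquad\qquad g(r)=\frac{\delta-r}{r-1}\quad(r>\delta).
\]
The left side of \eqref{eq:cond} is therefore $\sum_{l\ge1}\big(g(1/\tau_l)|A_l|+g(\tau_{l+1})|B_l|\big)$.

\begin{theorem}\label{thm:cond}
Every two-candidate rule obeying Condition \ref{cond} has distortion at most $\delta$. Rule \ref{rule:A} obeys it, and so does every weighted majority rule whose weights $u_l$ satisfy $w_l\le u_l\le g(1/\tau_l)$ for $1\le l\le m$.
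\end{theorem}

\begin{proof}
For $l\ge1$ take $s_i=g(1/\tau_l)$ on $A_l$ and $s_i=g(\tau_{l+1})$ on $B_l$. By \eqref{eq:ballot} and the definition of $g$, we have $(1+s_i)p_i+|s_i|q_i\le\delta q_i$. The same holds on $A_0$ with $s_i=0$, because $\tau_1=\delta_0\le\delta$. The first claim follows from Lemma \ref{lem:main} with $Z=Q$.

Next, \eqref{eq:id} and $\delta_l\le\delta$ give $w_l\le g(1/\tau_l)$ and $-w_l\le g(\tau_{l+1})$. So $u_l=w_l$ is an allowed choice, and every allowed choice has $u_l\le g(1/\tau_l)$ and $-u_l\le g(\tau_{l+1})$. Hence the left side of \eqref{eq:cond} is at least the winner's margin $\sum_{l\ge1} u_l(|A_l|-|B_l|)\ge0$.
\end{proof}

The same proof works for exact strengths, with $\sqrt2$ in place of $\delta$ and one level for each strength. This accounts for all five rules of \cite{AAZ}. Their Rules 2 and 3 are Rule \ref{rule:A} for the thresholds $\{1,\tau\}$ and $\{\tau\}$. Their Rule 4 has weights $g(1/\tau_l)-g(\tau_{l+1})$, so it selects the candidate for whom the left side of \eqref{eq:cond} is larger. That value is nonnegative, since it is so for the winner of Rule \ref{rule:A}. Their Rule 5, for exact strengths, has weight $g(1/\alpha)$ when $\alpha>\sqrt2$. For $\alpha\le\sqrt2$ it has weight $\alpha-1$, which lies between $\frac{\alpha^2-1}{\alpha^2+1}$ and $g(1/\alpha)=\frac{\sqrt2\alpha-1}{\alpha+1}$. Their Rule 1 is treated next.

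\section{Ordinal Preferences with a Single Threshold $\tau$}
Suppose that every voter reports her preference and whether it is \emph{strong} (strength above $\tau\ge1$) or \emph{weak}. This corresponds to the thresholds $\{1,\tau\}$, for which
\[
\delta=\max\Big\{\frac{\tau+2}{\tau},\frac{3\tau-1}{\tau+1}\Big\}=1+2u,
\qquad\text{where } u=\max\Big\{\frac1\tau,\frac{\tau-1}{\tau+1}\Big\}\in(0,1].
\]
After scaling, Rule 1 of \cite{AAZ} reads as follows.

\begin{wrule}\label{rule:B}
Weak voters have weight $u$ and strong voters have weight $1$.
\end{wrule}

Since $u=g(1)$, Theorem \ref{thm:cond} shows that this rule has distortion at most $\delta$ for two candidates, which is Theorem 6 of \cite{AAZ}. Only the entry $\delta+2$ of Table \ref{tab} remains. It rests on the next inequality, which \cite[Theorem 13]{AAZ} derives from its unweighted case, a lemma of Goel, Krishnaswamy and Munagala \cite{GKM}. We prove it directly, again one voter at a time.

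\begin{lemma}\label{lem:two}
If $P$ beats $Q$ under Rule \ref{rule:B}, then $SC(P)\le SC(Q)+2\,SC(Z)$ for every point $Z$.
\end{lemma}

\begin{proof}
Let $z_i=d(i,Z)$ and $e_i=p_i-q_i-2z_i$. We must show $\sum_ie_i\le0$. Put $G=d(Z,P)-d(Z,Q)$. The triangle inequality gives $|p_i-q_i-G|\le2z_i$. So $e_i\le G$ for every voter, and we may assume $G>0$. A supporter of $P$ also has $e_i\le q_i-p_i-2z_i\le-G$.

Put $\kappa=(1-1/\tau)/u$ and $H=\kappa\,d(Z,P)$. The definition of $u$ gives $\kappa\le\tau-1$ and $\kappa\le2$. A strong supporter of $P$ therefore has
\[
H\le\kappa(p_i+z_i)\le(q_i-p_i)+2z_i=-e_i ,
\]
while a weak supporter of $Q$ has
\[
e_i\le(1-1/\tau)\,p_i-2z_i\le(1-1/\tau)\,d(Z,P)=uH .
\]
Let $T$ be the point of the interval $[G,G/u]$ nearest to $H$. The bounds above give
\[
\begin{array}{l|ll}
 & \text{strong} & \text{weak}\\ \hline
\text{supports }P & e_i\le-\max\{G,H\}\le-T\quad & e_i\le-G\le-uT\\
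\text{supports }Q & e_i\le G\le T & e_i\le\min\{G,uH\}\le uT.
\end{array}
\]
Thus $\sum_ie_i$ is at most $-T$ times the winning margin of $P$, and so is at most $0$.
\end{proof}

\begin{theorem}
Given preferences and one threshold $\tau$, with any number of candidates, selecting from the uncovered set of Rule \ref{rule:B} has distortion at most $\min\{\delta+2,\delta^2\}$.
\end{theorem}

\begin{proof}
Let $P$ be selected and let $Z$ be the best candidate. If $P$ equals or beats $Z$, then $SC(P)\le\delta\,SC(Z)$. Otherwise $P$ beats some $Q$ who beats $Z$, so $SC(Q)\le\delta\,SC(Z)$. Now use $SC(P)\le\delta\,SC(Q)$ for one bound and Lemma \ref{lem:two} for the other.
\end{proof}

\section{Ideal Candidate Distortion}
Following \cite{AAZ}, let $\delta_I$ be the ratio of the winner's cost to the best candidate's cost on an instance $I$. The \emph{ideal candidate distortion} $\Delta$ is the ratio of the winner's cost to that of a best point $Z^*$ of the whole space.

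\begin{theorem}
With exact strengths, if $P$ beats $Q$ under Rule \ref{rule:A}, then $SC(P)\le SC(Q)+SC(Z)$ for every point $Z$. Consequently, when $\delta_I>1$, we have $\Delta\le\frac{\delta_I}{\delta_I-1}$ for two candidates, and $\Delta\le\frac{2\delta_I}{\delta_I-1}$ for a winner from the uncovered set with any number of candidates.
\end{theorem}

\begin{proof}
In the proof of Theorem \ref{thm:exact} we have $c,w\le1$, so $(1+s_i)p_i\le q_i$ and $|s_i|\le1$. Lemma \ref{lem:main} gives the first claim. The rest follows as in \cite[Theorem 30]{AAZ}. If the winner $P$ reaches the best candidate by $k$ wins, then $SC(P)\le SC(P)/\delta_I+k\,SC(Z^*)$, which rearranges to $\Delta\le\frac{k\delta_I}{\delta_I-1}$.
\end{proof}

\section{Conclusion}
For two candidates, the optimal deterministic distortion can be found one level at a time. Two opposed voters of level $l$ force distortion $\delta_l$, and the weight $w_l$ charges every voter of that level at most the same factor. With more candidates we have reproved the upper bounds of \cite{AAZ} on distortion without improving them, and our argument does not determine the optimal distortion in that setting.

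\end{document}
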